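# How Much Variance Can an Abstraction Remove? Limits of Abstraction Sampling on Product Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the variance that Abstraction Sampling can reach when its abstraction function is chosen with full knowledge of the model. The setting is the OR tree of $n$ independent, identically distributed finite-valued variables, with a fixed positive target distribution and a different, fixed, positive proposal. For each fixed $m\ge3$, the best abstraction with $m$ states per level improves the second moment of importance sampling by a factor $\exp(\tilde\Theta(n^{1-1/(m-1)}))$. Improving the exponential growth rate takes order $\log n$ states, up to a factor $\log\log n$. Even with a small multiple of $n/\log^9 n$ states, every abstraction function has relative variance $\exp(\Omega(n/\log^4 n))$, although $n+1$ states give variance zero for binary variables. At that same width, a rule that sees the current probe and the exact likelihood ratios achieves quasi-polynomial variance.

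## 1 INTRODUCTION

Suppose we must estimate a partition function by growing a search tree with at most $m$ nodes per level. An adviser who has already solved the model tells us in advance which nodes to merge. How small can the adviser make the variance?

This question concerns the limits of *Abstraction Sampling* (AS) [Broka *et al.*, 2018], which builds on the tree estimators of Knuth and Chen [Knuth, 1975; Chen, 1992]. AS labels nodes with abstract states and keeps one random representative per label. With a single label it is importance sampling. When nodes sharing a label have equal values and equal heuristics, it is exact. Broka *et al.* leave open how to design abstractions between these extremes, and how much refinement pays off.

Later work removes a restriction on abstractions of AND/OR trees [Kask *et al.*, 2020], learns abstractions [Hsiao *et al.*, 2023], and partitions the current frontier by numerical values [Pezeshki *et al.*, 2024]. We know of no earlier bound on what the best abstraction of a given width can achieve.

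The closest lower bound concerns weighted ensemble sampling, which also merges particles within bins. Webber *et al.* [2020] prove an asymptotically sharp bound of order $1/N$ for long time averages with $N$ particles. That result does not address growth with the depth of a tree. Sample and query lower bounds [Block and Shetty, 2026; Zhu and Lu, 2026] rely on the target being unknown, so they do not constrain our adviser.

Two earlier ideas guide our analysis. Second moments of particle systems can be expressed through a pair of coalescing particles [Cérou *et al.*, 2011], and the second moment of a splitting estimator can be dominated by atypical paths [Glasserman *et al.*, 1998].

**Contributions.** We study the simplest source of exponential variance: a proposal that makes the same error at each of $n$ independent variables. Our results hold for every such model with fixed positive probabilities.

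1. For each fixed width $m\ge3$, we determine the logarithm of the best variance reduction within a factor $O(\log^2 n)$, and give an explicit abstraction attaining it (Theorem 1).
2. We show that the variance stays nearly exponential until the width is nearly linear (Theorem 2).
3. We show that partitions depending on the current probe escape the second bound (Theorem 3).

The lower bounds cover every function of the node, including context-based, hashed, equal-area and learned abstractions.

## 2 BACKGROUND

**Product models.** Fix distinct, strictly positive distributions $\pi$ and $q$ on a finite domain $D$. The model has $n\ge3$ variables, each with the unary factor $\pi$, so $Z=1$. The nodes at level $t$ of its OR tree are the strings in $D^t$. Functions on letters extend to strings by multiplication. Put

$$r=\frac{\pi}{q},\qquad \Lambda=\sum_{z\in D}\frac{\pi(z)^2}{q(z)}>1,\qquad \nu(z)=\frac{\pi(z)^2}{\Lambda\,q(z)}.$$

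Then $\nu$ is a distribution different from $q$. Throughout, $c$ and $C$ denote positive constants that depend only on $\pi$ and $q$ and may change between occurrences.

DEFINITION **1 (abstraction function)** *An abstraction function of width $m$ gives each node $s$ one of $m$ labels, $a(s)$. Labels are compared only within a level.*

**Abstraction Sampling.** AS selects representatives in proportion to $w(s)g(s)h(s)$, the product of importance weight, path cost and heuristic. We take the heuristic that induces the proposal $q$, so that $g(s)h(s)\propto q(s)$ on each level. Write $W(s)=w(s)q(s)$. A *probe* starts with $W=1$ at the root and repeats two steps.

1. Replace each node $s$ by its children $sz$, with weights $W(s)q(z)$.
2. Independently for each label present, select one child with that label in proportion to its weight. Give it the total weight of the label and discard the others.

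Absent nodes have weight zero, and the weights always sum to one. The *mass* of a node is $M(s)=W(s)r(s)$. The total mass is a martingale, and its final value is the estimate $\hat Z$. Define

$$V(a)=E[\hat Z^2]=1+\mathrm{Var}(\hat Z),\qquad V_m=\min_{a\text{ of width }m}V(a).$$

Importance sampling has $V_1=\Lambda^n$. Lower bounds on $V_m$ also hold for randomized abstraction functions, by conditioning on their seed.

**Example 1** *Weighted mini-buckets [Liu and Ihler, 2011] can produce this proposal. Replace each unary factor by two factors $\phi(z,y),\phi'(z,y)$ that share a new binary variable $y$, ordered after all original variables. Choose the vectors $\phi(z,\cdot),\phi'(z,\cdot)$ to have inner product $\pi(z)$ and product of norms $Cq(z)$. If the two factors lie in separate mini-buckets of weight $1/2$, the first $n$ levels of a probe follow the process above. By Jensen's inequality, our lower bounds carry over.*

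## 3 VARIANCE THROUGH TWO WALKS

**A Motivating Example.** Take $n=2$, uniform $q$ on $\{0,1\}$, and $\pi(1)=3/4$. The four leaves have ratios $1/4,3/4,3/4,9/4$, and importance sampling has variance $18/32$. Labeling nodes by their last letter gives $5/32$. If the second level instead separates $11$ from the other leaves, the variance is $1/32$. Variance arises when paths with different ratios receive the same label, which we now express exactly.

DEFINITION **2 (closing pair)** *Let $u$ be a node and $x,y$ strings of equal length. Start two walks at $X_0=Y_0=u$. At step $t$, set $X_t=X_{t-1}x_t$ and*

$$Y_t=\begin{cases}X_t&\text{if }a(Y_{t-1}y_t)=a(X_t)\quad(\text{a jump}),\\ Y_{t-1}y_t&\text{otherwise.}\end{cases}$$

*The pair $(x,y)$ closes from $u$ if the walks end at the same node.*

Let $\omega_u(x)$ be the sum of $q(y)$ over all $y$ for which $(x,y)$ closes from $u$. Let $p(a)$ be the probability that independent strings $x\sim\nu^n$ and $y\sim q^n$ close from the root.

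LEMMA **1 (two walks)** *For an abstraction function of width $m$,*

$$\Lambda^n p(a)\le V(a)\le m\Lambda^n p(a).\tag{1}$$

*Moreover, for all nodes and lengths that fit in the tree,*

$$\omega_u(xx')\ge\omega_u(x)\,\omega_{ux}(x'),\qquad \sum_{x\in D^k}\frac{q(x)}{\omega_u(x)}\le m.\tag{2}$$

*Proof.* Start a probe at $u$. We claim that $E[W(s)W(s')]=\Pr(X_t=s,Y_t=s')$ after $t$ steps, when both walks read independent letters from $q$. Expansion multiplies both sides by the probabilities of the two new letters. Selection has three cases.

- If $a(s)\ne a(s')$, the selections are independent and unbiased, so the moment is unchanged.
- If $a(s)=a(s')$ and $s\ne s'$, the moment becomes zero.
- The moment $E[W(s)^2]$ becomes $\sum_{s':a(s')=a(s)}E[W(s)W(s')]$.

A jump changes the law of the walks in the same way, which proves the claim. Hence $E[W(ux)^2]=q(x)\omega_u(x)$.

Taking $u$ to be the root gives $E\sum_sM(s)^2=\Lambda^np(a)$ at level $n$. Since $\hat Z$ is a sum of at most $m$ nonnegative masses, (1) follows.

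Closing pairs can be concatenated, which gives the first part of (2). Finally, $E[W(ux)]=q(x)$, so by Cauchy–Schwarz the probe contains $ux$ with probability at least $q(x)/\omega_u(x)$. These probabilities sum to at most $m$. □

## 4 ABSTRACTIONS WITH FEW STATES

Averaging $m$ importance samples divides the variance by $m$. A well-chosen abstraction achieves far more, and each further state raises a power of $n$ in the exponent. Full proofs of all three theorems are in the supplementary materials.

THEOREM **1 (the value of $m$ states)** *On a product model, for all $m\ge3$,*

$$\Lambda^n\exp\!\big(-C\,n^{1-\frac1{m-1}}\ln^2n\big)\;\le\;V_m\;\le\;2m\,\Lambda^n\exp\!\big(-c\,n^{1-\frac1{m-1}}\big).$$

Thus one optimal probe with three states is worth $\exp(\tilde\Theta(n^{1/2}))$ importance samples, and one with four states is worth $\exp(\tilde\Theta(n^{2/3}))$. Since the constants do not depend on $m$, substitution gives the following.

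**Corollary 1** *If $m\le\ln n/(3\ln\ln n)$, then $V_m=\Lambda^{n-o(n)}$. If $m=\lceil\ln n\rceil+2$, then $V_m\le\Lambda^ne^{-cn}$ for large $n$.*

The abstraction behind the upper bound devotes one label to each time scale. Let $D^+=\{z:\nu(z)>q(z)\}$. Call a string *low* if its fraction of letters in $D^+$ is below $(\nu(D^+)+q(D^+))/2$.

DEFINITION **3 (multiscale abstraction)** *Let $K=\max(K_0,\lceil n^{1/(m-1)}\rceil)$, where $K_0\ge2$ is a large integer constant. For $1\le i\le m-2$, an $i$-block is an interval of steps $(lK^i,(l+1)K^i]\subseteq(0,n]$ with $l$ an integer. A node at level $t\ge K^i$ is marked at scale $i$ if it is low on the last $i$-block ending at or before $t$.*

*A marked node has label $i+1$, where $i$ is its largest marked scale. An unmarked node at level $t$ has label $1$ if its letter at step $K\lfloor(t-1)/K\rfloor+1$ lies in $D^+$, and label $0$ otherwise.*

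Labels $0$ and $1$ separate the two walks, and the remaining labels keep them apart for successively longer times. The lower bound shows that this use of labels cannot be much improved. We set one walk aside and explore near the other. Either the exploration meets the first walk, which offers a way to close the pair, or it sees one label fewer.

## 5 ON THE WIDTH NEEDED FOR SMALL VARIANCE

For binary variables, labeling a node by its number of ones is exact, because merged nodes have equal ratios. This uses $n+1$ states. Under $\pi$, the number of ones fluctuates by only $O(\sqrt n)$, which suggests that most of these states could be dropped. If the variance is to remain polynomial, at most a polylogarithmic factor can be saved.

THEOREM **2 (nearly linear width is necessary)** *On a product model, if $m\le c\,n/\ln^9n$, then*

$$V_m\ge\exp\!\big(c\,n/\ln^4(2m)\big).$$

The proof builds paths that separate at about $\log m$ nested scales. There are too few labels to keep all of them apart, so paths with very different ratios must meet at some scale.

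This argument needs labels that are fixed before the probe is drawn. A *probe-dependent rule* of width $m$ instead partitions the current children into at most $m$ classes using the whole history. Selection proceeds as before, so the estimate remains unbiased.

THEOREM **3 (probe-dependent rules)** *On a product model, for every $m\le n$, there is an explicit probe-dependent rule of width $m$, using the weights and exact ratios $r(s)$, with*

$$E[\hat Z^2]\le\exp\!\Big(C\,\frac nm\Big(\frac nm+\ln n\Big)\Big).$$

At width $\lfloor cn/\ln^9n\rfloor$, this is $\exp(O(\ln^{18}n))$, while every abstraction function has second moment $\exp(\Omega(n/\ln^4n))$. Both may use the exact ratios, so the gap comes from seeing the probe. This supports forming states from the current frontier, as in [Pezeshki *et al.*, 2024], although we do not analyze their particular rules.

## 6 CONCLUSION

On product models, we determined the value of a fixed number of abstract states up to logarithmic factors in the exponent. For binary variables, we also determined the width needed for polynomial variance up to a polylogarithmic factor. Significantly narrower probes cannot reach such variance with any abstraction function.

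These bounds are asymptotic, and they concern variance, the criterion used to design abstractions in the work above. Variance can overstate the cost of being accurate with high probability [Chatterjee and Diaconis, 2018], and we claim no lower bound for that task. We also leave open whether the lower bound of Theorem 1 holds for probe-dependent rules.

## SUPPLEMENTARY MATERIALS - LOWER BOUND IN THEOREM 1

Fix $a$ of width $m$, and put $N=n^{1/(m-1)}$ and $\rho=3\ln n/N$. We may assume that $N/\ln^2n$ exceeds a large constant, since otherwise the bound follows from $V(a)\ge1$. In particular, $\rho<1$ and $m-1\le\ln n$.

Draw $x\sim\nu^n$ and $y\sim q^n$ independently. On any interval of steps, the *cost* of a path is the number of steps at which it differs from $x$. The *distance* of a pair of strings is the number of steps at which it differs from $(x,y)$. We will find a closing pair of small distance with probability at least $1/2$.

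**The procedures.** Procedure $P_j$ starts at a node $u$ of level $t_0$, with $F_{t_0}=\{u\}$ and leader $L_{t_0}=u$. At step $t$ it reads $(x_t,y_t)$ and outputs a set $F_t$ of level-$t$ nodes and a leader $L_t\in F_t$. Every member of $F_t$ will have its parent in $F_{t-1}$, and $F_t$ will contain $L_{t-1}x_t$.

Procedure $P_1$ outputs $F_t=\{L_{t-1}x_t,L_{t-1}y_t\}$ and $L_t=L_{t-1}x_t$.

Procedure $P_{j+1}$ runs in *phases*, each divided into *rounds*. A phase that starts at level $t_1$ maintains the *marker* $R_t=L_{t_1}y_{t_1+1}\cdots y_t$. A round that starts at level $t_2$ runs a fresh copy of $P_j$ from $L_{t_2}$. If this copy outputs $F'_t$, then $F_t=F'_t\cup\{R_t\}$.

If no member of $F'_t$ has label $a(R_t)$, we adopt the copy's leader and continue the round. Otherwise the round ends by the first applicable rule.

- **(a)** If $L_{t-1}x_t$ has label $a(R_t)$, it becomes the leader and the phase ends.
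- **(b)** If $j\ge2$ and $t-t_2\le\rho(t-t_1)$, a member of $F'_t$ with label $a(R_t)$ becomes the leader and the phase ends.
- **(c)** Otherwise the round *fails*. The leader is $L_{t-1}x_t$, and a new round starts in the same phase.

We run $P_m$ from the root.

**Counting failures.** Suppose $j\ge2$. A failure implies $t_2-t_1<(1-\rho)(t-t_1)$, so the age of the phase grows by a factor of at least $e^\rho$ between failures. A phase with $f$ failures therefore has
$$f+1\le2+\frac{\ln n}{\rho}\le N.$$

Now consider a phase of a copy of $P_2$. Call step $t$ *exposed* if $a(L_{t-1}y_t)=a(R_t)$. This is determined before $x_t$ is read, and every failure occurs at an exposed step. At an exposed step, $x_t=y_t$ has conditional probability at least $\delta=\min_z\nu(z)$, and then rule (a) ends the phase. So the phase has $k$ or more failures with probability at most $(1-\delta)^k$.

Exactly one copy of $P_2$ runs at each step. Take $k=\lceil\ln(2n)/\delta\rceil$ and a union bound over starting levels. With probability at least $1/2$, all phases of all copies of $P_2$ have $f+1\le k$. Assume this event.

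Put $\rho_1=b_1=0$. For $j\ge2$, put $\rho_j=(j-2)\rho$ and $b_j=kN^{j-2}-1$.

LEMMA **2** *Suppose a copy of $P_j$ starts at $u$ on level $t_0$, and each of its sets through level $t$ carries at most $j$ labels. Then the path from $u$ to $L_t$*

1. *has cost at most $\rho_j(t-t_0)$, and*
2. *is the first string of a pair that closes from $u$ and has distance at most $\rho_j(t-t_0)+b_j$.*

*Proof.* For $j=1$, the pair $(x,y)$ itself jumps at every step.

Consider $P_{j+1}$. At a step that does not end a round, $F'_t$ avoids the marker's label and so carries at most $j$ labels. The induction hypothesis thus applies to each completed round through its penultimate step, and to the unfinished round.

Take a completed phase $(t_1,t_3]$. The path to its final leader avoids the marker's labels strictly between $t_1$ and $t_3$. Inside a round, this holds because its nodes belong to the sets $F'$. At the end of a failed round, it holds because rule (a) did not apply. At level $t_3$ the labels agree. Paired with $y$, this path therefore closes, with distance equal to its cost.

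A round ending by (a) or (c) contributes cost at most $\rho_j$ times its length. A final round ending by (b), which requires $j\ge2$, contributes at most $\rho(t_3-t_1)$. The phase thus has cost at most $\rho_{j+1}(t_3-t_1)$.

In the unfinished phase, the cost is at most $\rho_j$ times the length. Suppose this phase has $f$ failures. Concatenate the closing pairs given by induction, inserting $(x_s,x_s)$ at the last step $s$ of each failed round. The result closes. Its distance exceeds $\rho_j$ times its length by at most
$$f(b_j+1)+b_j=(f+1)(b_j+1)-1\le b_{j+1}.$$
Concatenating the phases proves both claims. □

**From distance to probability.** The hypothesis of Lemma 2 always holds for $P_m$. So with probability at least $1/2$, the pair $(x,y)$ is within distance
$$(m-2)\rho n+kN^{m-2}\le\lambda:=\frac{Cmn\ln n}{N}$$
of a closing pair. Our assumption on $N$ ensures $\lambda\le n$.

Let $\kappa=\min_{z,z'}\nu(z)q(z')$. The pairs that agree with a given pair outside $i$ specified steps have total probability at most $\kappa^{-i}$ times that of the given pair. Summing over closing pairs,
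$$\frac12\le p(a)\sum_{i\le\lambda}\binom ni\kappa^{-i}\le p(a)\Big(\frac{en}{\kappa\lambda}\Big)^{\lambda}.$$
Here $\ln(en/(\kappa\lambda))\le C\ln N=C\ln n/(m-1)$. Hence $\ln(1/p(a))\le C(n/N)\ln^2n$, and (1) completes the proof. □

## SUPPLEMENTARY MATERIALS - UPPER BOUND IN THEOREM 1

Use Definition 3, and draw $x\sim\nu^n$ and $y\sim q^n$ independently. A block is *bad* if $x$ is low on it or $y$ is not low on it. By Hoeffding's inequality, a block of length $T$ is bad with probability at most $2e^{-\alpha T}$, for a constant $\alpha>0$. A bad $i$-block *covers* all levels within $2K^{i+1}$ of its right end.

A level $t_0\in\{0,K,2K,\dots\}$ below $n$ is *splitting* if $x_{t_0+1}\in D^+$ and $y_{t_0+1}\notin D^+$. These events are independent and have a constant probability $\eta>0$.

**An uncovered splitting level prevents closing.** Let $t_0$ be such a level. We show by induction that no step $t>t_0$ is a jump. By the induction hypothesis, the letters of $Y_{t-1}y_t$ after $t_0$ are those of $y$.

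Suppose $t-t_0<K$. At each scale $i$, the last completed block ends within $K^i$ of $t_0$, so it is not bad. Thus $X_t$ is unmarked and has label $1$. The other node has label $0$ or is marked.

Otherwise, let $i$ be the largest scale with a block inside $(t_0,t]$. Then $t-t_0\le2K^{i+1}$, by maximality if $i<m-2$, and because $n\le K^{m-1}$ if $i=m-2$. At every scale $i'\ge i$, the last completed block therefore ends within $2K^{i'+1}$ of $t_0$ and is not bad. So $X_t$ has no mark at scale $i$ or above, whereas $Y_{t-1}y_t$ is marked at scale $i$. Their labels differ.

**Covering is unlikely.** Except with probability $e^{-\eta n/(8K)}$, there are at least $\eta n/(2K)$ splitting levels. If the pair closes, all of them are covered.

A bad block covers every level covered by its bad sub-blocks. It therefore suffices to consider maximal bad blocks, which are disjoint. One of length $T$ covers at most $5T$ multiples of $K$. Their total length must thus be at least $B=\eta n/(10K)$.

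Disjoint blocks are bad independently, and there are at most $2n/K$ blocks in all. A union bound over disjoint families of total length at least $B$ gives probability at most
$$e^{-\alpha B/2}\prod_{\text{blocks }I}\big(1+2e^{-\alpha|I|/2}\big)\le\exp\Big(-\frac{\alpha B}2+\frac{4n}Ke^{-\alpha K/2}\Big)\le e^{-\alpha B/4},$$
provided $K_0$ is large enough. Hence $p(a)\le2e^{-cn/K}$. Since $K\le K_0n^{1/(m-1)}$, the bound follows from (1). □

## SUPPLEMENTARY MATERIALS - PROOF OF THEOREM 2

Fix $a$ of width $m$. Let $d=\lceil\log_2m\rceil+1$, so that $2m\le2^d<4m$. Choose letters $z,z'$ with $\Delta=\ln r(z')-\ln r(z)>0$. Let $\pi_0=\pi$, and obtain $\pi_1$ by moving probability $\theta\le\pi(z)/2$ from $z$ to $z'$.

**Routes and plans.** For every *index* $j\in\{1,\dots,2^d\}$ and *bias* $\sigma\in\{0,1\}$, draw an independent *stream* from $\pi_\sigma^n$. A *route* chooses a stream at each step and reads that stream's letter for the step. Its *height* is its number of steps of bias $1$.

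A *plan* consists of a main route and a set of *paired* steps. At each paired step it specifies a second stream, different from the main one. The other steps are *solo*. The *gain* is the sum, over paired steps, of the main bias minus the second bias.

Given the streams and a starting node, a plan is *valid* if, on each maximal paired interval, its two strings close from the node at which the main route enters that interval. Valid plans can be concatenated.

**Windows.** Fix an integer $L\ge1$ and put $\ell_i=L(i+1)2^{i-1}$. A $0$-window is an empty interval, whose level we call a *checkpoint*. An $i$-window consists of a *ramp* of $\ell_i$ steps, two $(i-1)$-windows, and another ramp of $\ell_i$ steps. It has length $L2^{i-1}i(i+3)$ and contains fewer than $2^{i+1}$ ramps. It has $2^i$ checkpoints, counted with multiplicity.

For a set $J$ of indices, a route across a window is *$J$-regular* if:

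- on each ramp it uses a single index from $J$, with biases of the form $1\cdots10\cdots0$ (either part may be empty);
- for each constituent $i'$-window with $i'\ge1$, including the whole window, its heights on the two outer ramps sum to $\ell_{i'}$.

All regular routes across an $i$-window have the same height. At any intermediate level, their heights differ by at most $Li2^i$. This follows by induction, since $\ell_i+L(i-1)2^{i-1}=Li2^i$.

For a node $u$ at the start of a window, count at each checkpoint the labels reached by $J$-regular routes from $u$. Let $N(u,J)$ be the sum of these counts.

LEMMA **3** *Fix any realization of the streams, an $i$-window with starting node $u$, and a set $J$ of $2^i$ indices. There is a valid plan whose main route is $J$-regular, whose choices change at most three times within each ramp, and whose gain is at least*
$$L\big(2^i-2^{-i}N(u,J)\big).$$

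*Proof.* For $i=0$, we have $N(u,J)=1$ and the empty plan suffices.

Let $i\ge1$. Run the two walks across the first ramp using one index in $J$, the first walk with bias $1$ and the second with bias $0$. Call their endpoints $u_1$ and $u_0$. The path to $u_0$ follows the first stream through the last jump and the second stream afterwards. Thus both endpoints are reached by permitted routes on this ramp.

Split $J$ into equal halves $J_0,J_1$. A *continuation* from $u_e$, for $e\in\{0,1\}$, is a route that is $J_e$-regular on each inner window.

*Case 1: a continuation from $u_1$ and one from $u_0$ share a label at some checkpoint.* Let $t$ be the first level, at or after the end of the first ramp, at which these two share a label. Pair the streams on the ramp as above, then pair the continuations through level $t$. The streams are distinct at each step, and the pair closes. Complete the main route regularly with solo steps. The gain is at least
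$$\ell_i-L(i-1)2^{i-1}=L2^i.$$
Within a ramp, each route changes at most once and pairing stops at most once.

*Case 2: at every checkpoint, the two sets of labels are disjoint.* For each $e$, travel solo to $u_e$. Apply the induction hypothesis with $J_e$ in the first inner window, reaching a node $u'_e$, and apply it again in the second. Finish regularly with solo steps. This plan has gain at least
$$L\Big(2^i-2^{-(i-1)}\big(N(u_e,J_e)+N(u'_e,J_e)\big)\Big).$$
Every continuation is part of a $J$-regular route from $u$. By disjointness, the four counts sum to at most $N(u,J)$. The better of the two plans has the required gain. □

**Fixing one plan.** Take $L=\lfloor n/(2^{d-1}d(d+3))\rfloor$, which is positive by the assumption on $m$. Apply Lemma 3 to a $d$-window at the root, and finish the remaining steps solo on one stream. Since $N(u,J)\le2^dm$, the gain is at least
$$L(2^d-m)\ge L2^{d-1}\ge G:=\frac n{8d^2}.$$

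The plan consists of at most $32m$ intervals of constant choices, and there are at most $64m^2$ choices at each step. There are therefore at most $(64m^2n)^{32m}$ such plans. Consequently, one fixed plan of gain at least $G$ is valid with probability at least
$$\varepsilon=(64m^2n)^{-32m}\ge e^{-Cm\ln n}.$$

For this plan, let $x$ be the main string and $y$ the letters read from the second streams. Since paired streams are distinct, all these letters are independent. Call their law $Q$, and let $P$ be the law under which they are independent with distribution $\pi$. Validity is an event $\mathcal E$ determined by $(x,y)$, with $Q(\mathcal E)\ge\varepsilon$.

**From gain to variance.** Define
$$H=\sum_{t\text{ paired}}\ln\frac{r(x_t)}{r(y_t)},\qquad \Gamma=\prod_{I}r(x_I)\,\omega_{u_I}(x_I),$$
where $I$ ranges over the maximal solo intervals and $u_I$ is the prefix of $x$ preceding $I$. By (1), the first part of (2), and $q=\pi/r$,
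$$V(a)\ge\sum_x\pi(x)r(x)\,\omega_{\rm root}(x)\ge E_P[\mathbf 1_{\mathcal E}e^H\Gamma].$$
Applying the second part of (2) to each solo interval, conditionally on its prefix, gives $E_P[1/\Gamma]\le m^{32m}$. By Cauchy–Schwarz,
$$V(a)\ge m^{-32m}\big(E_P[\mathbf 1_{\mathcal E}e^{H/2}]\big)^2=m^{-32m}\big(E_Q[\mathbf 1_{\mathcal E}e^U]\big)^2,\qquad U=\frac H2-\ln\frac{dQ}{dP}.$$

Under $Q$, the variable $U$ is a sum of at most $2n$ independent terms bounded by a constant. Since $\mathrm{KL}(\pi_1\|\pi)\le C\theta^2$, its mean is at least $\theta\Delta G/2-C\theta^2n$. By Hoeffding's inequality, it falls more than $C\sqrt{n\ln(2/\varepsilon)}$ below its mean with probability at most $\varepsilon/2$. Restricting to the rest of $\mathcal E$ gives
$$\ln V(a)\ge\frac{\theta\Delta n}{8d^2}-C\theta^2n-C\sqrt{mn\ln n}-Cm\ln n.$$

Choose $\theta=c_0/d^2$ with $c_0$ small. The first two terms then total at least $c_1n/d^4$ for a constant $c_1>0$. If $m\le cn/\ln^9n$ with $c$ small enough, the last two remove at most half of this. Since $d\le C\ln(2m)$, the theorem follows. □

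## SUPPLEMENTARY MATERIALS - PROOF OF THEOREM 3

Let $\gamma=\max_z|\ln r(z)|$. Put $A=C_1(n/m+\ln n)$ and $k=\lfloor c_1m/A\rfloor$, with $C_1$ a large constant and $c_1$ a small one. If $k=0$, importance sampling already satisfies the bound. So assume $k\ge1$, which forces $m\ge16$.

**The rule.** Let $S_t$ be the total mass at level $t$, and let $S_t^*=\max_{t'\le t}S_{t'}$. A current node is *heavy* if $M(s)>S_t^*/k$, *light* if $M(s)\le e^{-A}S_t^*$, and *medium* otherwise.

Group the light nodes by $\lfloor\ln r(s)/A\rfloor$, and make each medium node a group by itself. All children of a group form one class. Each child of a heavy node forms its own class.

There are at most $2\gamma n/A+2\le m/4$ light groups and at most $|D|k\le m/4$ children of heavy nodes. The width is thus at most $m$ unless there are more than $m/2$ medium nodes. In that case we declare *overflow* and use a single class from then on. Let $\tau$ be the level of overflow, or $n$ if there is none.

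**Variance before overflow.** Consider a group $\mathcal G$ with total weight $W_{\mathcal G}$ and mass $M_{\mathcal G}$. Its selected child has mass $W_{\mathcal G}r(s)r(z)$, where the parent $s$ is chosen in proportion to weight and $z\sim q$ is independent.

The second moment of this mass is $\Lambda M_{\mathcal G}^2$ for a medium node. For a light group it is at most $\Lambda e^AM_{\mathcal G}^2$, because its ratios differ by a factor of at most $e^A$. Heavy nodes add no variance. Since $e^A\ge n^3$, the conditional variance of $S_{t+1}$ is at most
$$\Lambda\Big(\frac1k+m^2e^{-A}\Big)(S_t^*)^2\le\frac{2\Lambda}k(S_t^*)^2.$$
Doob's $L^2$ inequality now yields
$$E[S_{t\wedge\tau}^2]\le1+\frac{8\Lambda}k\sum_{t'<t}E[S_{t'\wedge\tau}^2],$$
so $E[S_\tau^2]\le e^{8\Lambda n/k}$. The weights sum to one, so $\hat Z\le e^{\gamma n}$ always. Hence
$$E[\hat Z^2]\le e^{8\Lambda n/k}+e^{2\gamma n}\Pr(\text{overflow}).\tag{3}$$

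**Overflow is rare.** Put $\zeta_t=e^{-2A}S_t^*$ and
$$\Phi_t=\prod_s\big(1+M(s)/\zeta_t\big)^{1/2},$$
where $s$ ranges over the current nodes. Every factor lies between $1$ and $2e^A$. A medium node contributes at least $e^{A/2}$, so overflow implies $\Phi_\tau\ge e^{Am/4}$.

The function $f(v)=\sum_zq(z)\sqrt{1+vr(z)}$ is concave and at most $\sqrt{1+v}$. Since $r$ is not constant, strict concavity and compactness give a constant $c_2\in(0,1]$ such that
$$f(v)\le e^{-c_2}\sqrt{1+v}\qquad\text{for all }v\ge1.$$
For the compactness argument, write the ratio of $f(v)$ to $\sqrt{1+v}$ as a function of $v/(1+v)\in[1/2,1]$.

Condition on the history through a level $t<\tau$. The children of heavy nodes contribute at most $(2e^A)^{|D|k}\le e^{c_2m/8}$ to $\Phi_{t+1}$, by the choice of $c_1$. In the remaining factors, replace $\zeta_{t+1}$ by $\zeta_t$. This can only increase them, and it makes them independent. By concavity, the factor of a group $\mathcal G$ then has mean at most $f(M_{\mathcal G}/\zeta_t)$.

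Suppose at least $m/8$ groups have $M_{\mathcal G}\ge\zeta_t$. Since $1+M_{\mathcal G}/\zeta_t\le\prod_{s\in\mathcal G}(1+M(s)/\zeta_t)$, the conditional mean of $\Phi_{t+1}$ is at most $\Phi_t$. If fewer than $m/8$ groups do, it is at most
$$e^{m/8}(2e^A)^{m/8}2^{m/2}\le e^{Am/8+m}.$$

This last quantity also bounds $\Phi_0$. Therefore $E[\Phi_\tau]\le(n+1)e^{Am/8+m}$, and Markov's inequality gives
$$\Pr(\text{overflow})\le(n+1)e^{m-Am/8}\le e^{-2\gamma n},$$
because $Am\ge C_1n$ and $m\le n$. Substituting into (3) and using $k\ge c_1m/(2A)$ proves the theorem. □
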